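# How far back a bounded listener must remember: The horizon of the memory–surprisal tradeoff

Claude

*Autonomous unpublished manuscript*

## Contents

1. Formal Analysis and Proofs
2. An Example with Analytical Calculations
3. Estimation from a Corpus

## 1 Formal Analysis and Proofs

In this section, we set up the model and prove the first of three theorems about the memory–surprisal tradeoff of Hahn, Degen and Futrell (2020). The tradeoff is the least average surprisal $S(H)$ available to a listener with $H$ bits of memory.

Their Information Locality Bound is a lower bound on this curve, estimated from short contexts, and their comparisons of word orders are comparisons of that bound. The question behind this method is whether limited memory makes distant context irrelevant to the curve itself. We show that it does, but only beyond an exponential distance.

1. **Contexts of length $2^{O(H/\varepsilon)}$ always suffice.** A listener can be erased this often, keep the same memory budget, and lose only $\varepsilon$ in surprisal. Statistics of this range determine $S(H)$ to within $\varepsilon$ (Theorem 1).
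2. **Contexts of length $2^{\Omega(H/\varepsilon)}$ can be necessary.** Two orderings of the same sentences can agree on all statistics of this range while their true curves differ by $\varepsilon$ (Theorem 2).
3. **The true curve can be estimated.** It is computable from $n$-gram probabilities, and a single corpus gives a consistent estimate for every stationary ergodic source (Theorem 3).

Thus, for large budgets, forgetting after $T$ words has a worst-case cost of order $H/\log T$. If the forgetful listener may use extra memory, the cost is at most $H/T$. A tighter memory limit can therefore force a listener to rely on exponentially older context.

### 1.1 Mathematical Assumptions

#### 1.1.1 Ingredient 1: Stationary Text

A language is a stationary process $W=(w_t)_{t\in\mathbb Z}$ over a finite alphabet $A$. We make no mixing assumption. Logarithms are to base 2, and $a=\log|A|\ge1$. The entropy rate is $S_\infty=\mathrm H[w_t|w_{<t}]$, and $I_t=\mathrm I[w_t:w_0|w_1\dots w_{t-1}]$. The *$T$-gram distribution* is the law of $(w_1,\dots,w_T)$.

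#### 1.1.2 Ingredient 2: Listeners with Noisy Memory

A listener has states in a countable set and updates them by

$$m_{t+1}=M(m_t,w_t,\xi_t).\tag{1}$$

We require the following.

1. The process $(w_t,m_t,\xi_t)_{t\in\mathbb Z}$ is stationary.
2. The noise variables $\xi_t$ are i.i.d., and $(\xi_u)_{u\ge t}$ is independent of $(W,m_t)$.
3. There is no mindreading: $m_t\perp w_{\ge t}\mid w_{<t}$.

Memory is $H_M=\mathrm H[m_t]$, and surprisal is $S_M=\mathrm H[w_t|m_t]$. The tradeoff curve is

$$S_W(H)=\inf\{S_M:H_M\le H\}.\tag{2}$$

**Role of Noise** Hahn et al. (2020) take $M$ to be deterministic. Noisy encodings are standard in related models (Still, 2014; Futrell et al., 2020), and the proof of the Information Locality Bound applies to them unchanged. Theorems 1 and 3 construct noisy listeners, and we do not claim these theorems for the deterministic curve. The separation of word orders in Theorem 2 holds under either convention.

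#### 1.1.3 Ingredient 3: Forgetting

A listener has *horizon $T$* if, independently at each step with probability $1/T$, its state is erased and redrawn from a fixed distribution. Its state then depends only on the words and noise since the last erasure, so it has a unique stationary run on every language.

We write $S_W(H,T)$ for the infimum (2) restricted to such listeners. It is at least $S_W(H)$. It is nonincreasing in $T$, because some erasures can be counted as ordinary updates.

### 1.2 The Forgetting Theorem

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $0<\varepsilon<1$, let $H\ge C/\varepsilon^2$, and let $T\ge2^{CH/\varepsilon}$ be an integer. If $W$ and $W'$ have the same $T$-gram distribution, then*

$$S_{W'}(H,T)\le S_W(H)+a\varepsilon.\tag{3}$$

*In particular, $S_W(H,T)\le S_W(H)+a\varepsilon$ and $|S_W(H)-S_{W'}(H)|\le a\varepsilon$.*

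**Window-Based Models** Earlier results obtain a short horizon by spending more memory. Summing $\mathrm H[w_t|m_t]\ge\mathrm H[w_t|w_1\dots w_{t-1},m_1]$ over $t\le T$, as Hahn et al. (2020) do, gives

$$\mathrm H[w_T|w_1\dots w_{T-1}]\le\tfrac1T\mathrm H[w_1\dots w_T]\le S_M+H_M/T.\tag{4}$$

So a window of $H/\varepsilon$ words comes within $\varepsilon$ of any $H$-bit listener. This is essentially the theorem of Sharan et al. (2018); Merhav and Feder (1993) give a version for individual sequences. However, the window can occupy $aH/\varepsilon$ bits, so (4) locates the curve only up to a factor $a/\varepsilon$ in memory. Theorem 1 removes this factor.

**Other Related Work** Predictive rate–distortion theory compresses the past without requiring the recursion (1) (Marzen and Crutchfield, 2014; Hahn and Futrell, 2019). Feng and Meng (2026) determine recursive memory requirements for particular families of sources.

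Our proof borrows two ideas from online learning in small space: sampling a candidate that survives forever if it is correct, and repeatedly improving a baseline learner (Peng and Zhang, 2023; Peng and Rubinstein, 2023). Those algorithms keep pools of candidates and exact counters. Here the candidates are states of $M$, and even two candidates held permanently would exceed the budget. So would an exact counter up to $T$.

### 1.3 Proof of the Theorem

After an erasure, the new listener guesses a state of $M$ and runs $M$ from it. It keeps the guess for as long as the guess outperforms a cruder listener by a margin. The comparison uses only occasional audits, so the two rarely occupy memory together. Each round of this construction removes a quarter of the remaining loss.

After rescaling $\varepsilon$, it suffices to prove (3) with error $9a\varepsilon$, assuming that $\varepsilon$ is below a small absolute constant, $H\ge\varepsilon^{-2}$, and $T\ge2^{10H/\varepsilon}$. Put

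$$\delta=\varepsilon^2,\qquad\gamma=\varepsilon/H,\qquad\lambda=1+\log(1/\varepsilon).$$

**Costs** Fix a listener $M$ for $W$ with $H_M\le H$. For each state of positive probability, let

$$\ell(m)=-\log P(m_t=m),\qquad q(w|m)=(1-\varepsilon)P(w|m)+\varepsilon/|A|.$$

Replace all other states by one absorbing state $\bot$, adding it if necessary. Give it $\ell(\bot)=0$ and uniform $q$. For a parameter $\mu>0$, define

$$c(m,w)=\frac1a\log\frac1{q(w|m)}+\mu\,\ell(m).$$

The first term lies in $[0,\lambda]$, and $c(\bot,w)=1$. In the stationary run,

$$\mathbb E\,c(m_t,w_t)\le S_M/a+\mu H+2\varepsilon.\tag{5}$$

**Programs** A *text* is a finite sequence of pairs $(w_t,\xi_t)$. A *path* on a text is a solution of (1) with an arbitrary first state. Along a path, write $c_t=c(m_t,w_t)$ and $\ell_t=\ell(m_t)$.

A *program* is a randomized automaton that reads a text. Its state consists of control data and finitely many states of $M$, called *copies*. It predicts either uniformly or by $q(\cdot|m)$ for one of its copies.

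The *cost* of a step is its log loss divided by $a$, plus $\mu$ times the sum of $\ell$ over the copies. Control data will be charged at the end. The *price* of a step is the same expression with $\lambda$ in place of the loss term. The price is known before the word arrives, and it exceeds the cost by between $0$ and $\lambda$.

A program has *guarantee* $(\Delta,\eta,L)$ if, for every text of every length $n$ and every path on it,

$$\mathbb E[\text{total cost}]\le\sum_{t=1}^n\big(c_t+\max\{\Delta,\gamma\ell_t\}+\eta\big)+L.\tag{6}$$

The *blank* program, which stores nothing and predicts uniformly, has guarantee $(1,0,1)$.

**Counters** We use a variant of the approximate counter of Morris (1978). Let $g(z)=\delta^3z/(\ln z)^2$, and define a grid by $z_0=32$ and $z_{k+1}=z_k+g(z_k)$. A *counter* holds a grid point $Z$. To add $y\ge0$, it rounds $Z+y$ at random to an adjacent grid point, without bias.

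**Lemma 1.** *The grid index of $Z$ is $O(\delta^{-3}\ln^3Z)$. For any fixed starting point and sequence of increments, with probability at least $1-2\delta$, the counter stays within a factor $1\pm\delta$ of the exact total at all times.*

*Proof.* Doubling from $z$ takes at most $1+\delta^{-3}\ln^2z$ grid steps, which gives the first claim.

Let $z(t)$ be the exact total. The error $Z_t-z(t)$ is a martingale, and adding $y$ contributes conditional variance at most $y\,g(Z+y)$. Since $g$ is increasing and concave on $[32,\infty)$, Jensen's inequality gives $\operatorname{Var}Z_t\le z(t)g(z(t))$. By Kolmogorov's inequality, the probability of a violation while $2^i\le z(t)<2^{i+1}$ is at most $9\delta/(i+1)^2$. Sum over $i\ge5$. □

**Lemma 2.** *Let $\varepsilon\le\Delta\le1$, $0\le\eta\le1$, and $L\ge1$. From a program $\Pi$ with guarantee $(\Delta,\eta,L)$, one can build a program $\Pi'$ with guarantee*

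$$\big(\tfrac34\Delta,\ \eta+7\delta,\ \delta^{-11}2^{\Delta/\gamma}L\big).$$

*Its state consists of at most one instance of $\Pi$, at most one further copy, two counters, and $O(1)$ flags.*

*Proof.* Put $L_1=L/\delta$ and $\Lambda=L/\delta^3$. For the analysis, fix a text of length $n$ and a path on it. For a sequence $f$ and an interval $J$, write $f(J)=\sum_{t\in J}f_t$.

*Step 1: The reference run.* Time 1 is a *boundary*, and every later time is one independently with probability $1/L_1$. The boundaries cut the text into *episodes*.

The *reference run* starts a fresh instance of $\Pi$ in each episode. Before each step, it aborts the instance with probability $\min\{1,\text{price}/\Lambda\}$. After an abort, it predicts uniformly until the next boundary. Let $v_t\le\Lambda$ be its cost at time $t$, and let $\bar v_t=\mathbb Ev_t$.

The expected cost that an instance incurs at a step is at most $\Lambda$ times the probability of aborting there. An instance is aborted at most once, and the next boundary is $L_1$ steps away on average. So, conditionally on any history,

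$$\mathbb E[\text{cost from now until the next boundary}]\le\Lambda+L_1\le2\Lambda.\tag{7}$$

Define the *slack*

$$\sigma_t=c_t+\max\{\Delta,\gamma\ell_t\}+\eta+2\delta-\bar v_t.$$

We claim that every interval $J$ satisfies

$$\sigma(J)\ge-3\Lambda,\qquad\bar v(J)\le4|J|+3\Lambda.\tag{8}$$

By (7), the part of $J$ before its first boundary has expected cost at most $2\Lambda$. The rest consists of episodes, the last possibly truncated. Condition on the boundaries and apply (6) to each episode. The expected number of episodes is at most $1+|J|/L_1$, so the additive terms contribute at most $L+\delta|J|$.

It remains to count aborts. By (6) for the constant path $\bot$, an episode of length $e$ is aborted with probability at most $((3+\lambda)e+L)/\Lambda$. An abort adds at most $e$ to the cost. The episode containing a given time has expected length at most $2L_1$, so $\mathbb E\sum e^2\le2L_1|J|$. Aborts therefore add at most

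$$|J|\,\big(2(3+\lambda)L_1+L\big)/\Lambda\le\delta|J|.$$

This proves the first inequality in (8). Applying it to the path $\bot$ gives the second.

*Step 2: The new program.* Call a state *light* if $\gamma\ell(m)<\Delta$. There are at most $N=2\cdot2^{\Delta/\gamma}$ light states. Let $B'=\Lambda/\delta^5$, and choose a grid point $B\in[2B',4B']$.

The program $\Pi'$ draws boundaries as above and marks each episode as *audited* independently with probability $\delta$. At a boundary where no trial is in progress, it launches a *trial* with probability $\delta^9$.

A trial consists of a copy started in a uniformly random light state, a debit counter $Z^-=32$, and a credit counter $Z^+=B$. Before each step, with its copy in state $m$, the trial ends unless

$$Z^-+\lambda+\mu\ell(m)+\Delta/2\le Z^+.\tag{9}$$

If (9) holds, then:

1. the copy makes the prediction and is updated by (1);
2. its cost plus $\Delta/2$ is added to $Z^-$;
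3. if the episode is audited, $v_t/\delta$ is added to $Z^+$.

Because $Z^+$ is a grid point, (9) ensures that $Z^-\le Z^+$ at all times.

A *trial episode* is one in which a trial is carried over or launched at the opening boundary. In every other episode, $\Pi'$ performs the reference run and uses its predictions. In a trial episode, it performs the reference run only if the episode is audited, and then only in the background. If the trial ends, $\Pi'$ predicts uniformly until the next boundary.

All decisions made before a step are part of the transition into that step. Discarded copies are thus never stored or charged.

*Step 3: Trials pay for themselves.* Let $X$ be the number of steps predicted by trials. The expected number of trials is at most $\delta^9(1+n/L_1)$.

The audit mark of an episode is independent of its reference costs and of whether it is a trial episode. So the expected credits are at most the expected reference cost of the trial episodes. Rounding is unbiased and $Z^-\le Z^+$, which gives

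$$\mathbb E[\text{cost of trial copies}]+\tfrac\Delta2\,\mathbb EX\le\mathbb E[\text{reference cost of trial episodes}]+B\,\mathbb E[\#\text{trials}].$$

Background runs cost at most $\delta\bar v([1,n])\le4\delta n+\Lambda$ in expectation. Uniform prediction after a trial costs at most $L_1$ per trial in expectation. Since $(B+L_1)\delta^9\le L$, we obtain

$$\mathbb E[\text{cost of }\Pi']\le\bar v([1,n])+5\delta n+2\Lambda-\tfrac\Delta2\,\mathbb EX.\tag{10}$$

*Step 4: A correct guess at a good time survives.* Call $t$ *bad* if some interval $J$ starting at $t$ has $\sigma(J)>\Delta|J|/4+3\Lambda$. Going from left to right, cover the bad times by disjoint intervals of this kind. There is at most one more gap than there are intervals, and (8) applies to each gap. Hence

$$\sigma([1,n])\ge\tfrac\Delta4\,\#\text{bad}-3\Lambda.\tag{11}$$

Call $t$ *good* if $m_t$ is light and $t$ is not bad. Condition on the history before a good time $t$ and on a launch at $t$ in state $m_t$. The copy then follows the path. We show that the trial lasts through time $n$ with probability at least $1/2$.

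For $u\ge t$, let $y_u=v_u/\delta$ in audited episodes and $y_u=0$ otherwise. Let $Y_k=y_t+\dots+y_{t+k-1}$, with conditional mean $e_k$. The conditioning does not affect the reference run from the next boundary on, so (7) gives

$$e_k\ge\bar v([t,t+k))-2\Lambda.\tag{12}$$

For $u\le u'$, split $y_{u'}$ according to whether $(u,u']$ contains a boundary. The part with a boundary is independent of $y_u$. By (7), the remaining parts, summed over $u'\ge u$, have conditional mean at most $3\Lambda/\delta$ given the history through $u$. Thus $\operatorname{Var}Y_k\le6\Lambda e_k/\delta$.

For each $i\ge0$, consider the first $k$, if any, with $e_k\ge(1+\delta)^iB'$. Chebyshev's inequality bounds the probability that $Y_k<(1-\delta)e_k$ by $6\delta^2(1+\delta)^{-i}$. Both $Y_k$ and $e_k$ are nondecreasing. So, with probability at least $1-12\delta$,

$$Y_k\ge(1-2\delta)e_k-B'\quad\text{for all }k.\tag{13}$$

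Let both counters run on as if the trial never ended. By Lemma 1, applied conditionally on the $y_u$, both stay accurate with probability at least $1-4\delta$.

Assume that these events hold, and consider the test (9) at the $k$-th step of the trial. Put $J=[t,t+k)$ and $V=\bar v(J)$. Since $t$ is not bad,

$$c(J)+\Delta k/2\le V-\Delta k/4+3\Lambda.$$

So the left side of (9) is at most $(1+\delta)V-\Delta k/4+5\Lambda$.

By (12), $e_{k-1}\ge V-3\Lambda$. By (13), the right side of (9) is then at least $(1-3\delta)V+B'/2-3\Lambda$. Using $V\le4k+3\Lambda$, the right side exceeds the left by at least

$$(\Delta/4-16\delta)k+B'/2-9\Lambda\ge0.$$

The trial therefore survives with probability at least $1-16\delta\ge1/2$.

*Step 5: Conclusion.* Let $F_t$ be the event that no trial predicted step $t-1$. If $t$ is good, then, given $F_t$, a trial lasting from $t$ through $n$ is launched with probability at least $\rho=\delta^9/(2L_1N)$. Such launches at different times are mutually exclusive, so $\sum_{t\text{ good}}P(F_t)\le1/\rho$. Consequently

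$$\mathbb EX\ge\#\text{light}-\#\text{bad}-1/\rho,$$

where $\#\text{light}$ counts the times at which $m_t$ is light.

Weaken $\Delta/2$ to $\Delta/4$ in (10), and insert this bound and (11):

$$\mathbb E[\text{cost of }\Pi']\le\sum_{t=1}^n\big(c_t+\max\{\Delta,\gamma\ell_t\}+\eta+7\delta\big)-\tfrac\Delta4\,\#\text{light}+5\Lambda+1/\rho.$$

At light times the maximum is $\Delta$, and the subtracted term reduces it to $3\Delta/4$. At all other times it is $\gamma\ell_t$. Finally, $5\Lambda+1/\rho\le\delta^{-11}2^{\Delta/\gamma}L$. □

*Proof of Theorem 1.* Starting from the blank program, apply Lemma 2 until $\Delta\le\varepsilon$. This takes $r\le3\log(1/\varepsilon)$ rounds, after which $\eta=7\delta r\le\varepsilon$. The values of $\Delta$ form a geometric series with sum at most 4, so the final additive term satisfies

$$\log L\le4H/\varepsilon+11r\log(1/\delta).$$

Put $T_0=L/\varepsilon$. Then $T_0\le2^{5H/\varepsilon}$, and so $T\ge T_0^2$.

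Run the final program on $W'$. Let it generate the $\xi_t$ itself, and restart it with probability $1/T_0$ at each step. By stationarity, its mean cost per step is its expected cost on $n$ words divided by $T_0$, where $n$ is an independent geometric variable with mean $T_0$.

For $n\le T$, these words have the same law as under $W$. We can therefore use the stationary run of $M$ as the path in (6), together with (5) and $\gamma\,\mathbb E\ell_t\le\varepsilon$. For $n>T$, we use the path $\bot$ and the bound $\mathbb E[n;\,n>T]\le2T_0^2/T\le2$.

Write $s$ for the mean loss term and $h$ for the mean of $\sum\ell$ over the copies. We have shown

$$s+\mu h\le S_M/a+\mu H+7\varepsilon.\tag{14}$$

Next we charge for the control data, which consist of $O(r)$ flags and at most $2r$ counters. The expected value of a credit counter grows by at most $L$ per step, so its stationary mean is at most $T_0^2$. Each debit counter is bounded by its credit counter.

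By Lemma 1 and Jensen's inequality, each grid index can be encoded in $O(\log(1/\delta)+\log\log T_0)$ bits on average. Each copy can be encoded in $\ell+O(1)$ bits, since $\sum_m2^{-\ell(m)}\le2$. As $H\ge\varepsilon^{-2}$, the entropy of the whole state is at most $h+O(\log^2H)$, uniformly in $\mu$.

It remains to eliminate $\mu$. Some convex combination of the pairs $(h,s)$, as $\mu$ varies, satisfies

$$h\le H+1,\qquad s\le S_M/a+8\varepsilon.$$

Otherwise a separating line would give $\alpha,\beta\ge0$, not both zero, with

$$\alpha s+\beta h\ge\alpha(S_M/a+8\varepsilon)+\beta(H+1)$$

for every pair. This contradicts (14): take $\mu=\beta/\alpha$ if both are positive, a small $\mu$ if $\beta=0$, and a large $\mu$ if $\alpha=0$. By Carathéodory's theorem, three pairs suffice.

At each erasure, the final listener chooses the blank program with probability $\varepsilon$. Otherwise it chooses among these three programs according to their weights. Its memory is at most

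$$2+(1-\varepsilon)(H+1)+O(\log^2H)\le H,$$

because $\varepsilon H\ge\sqrt H$. Its surprisal is at most its mean log loss, hence at most $S_M+9a\varepsilon$. It has horizon $T_0\le T$. Taking the infimum over $M$ completes the proof. □

## 2 An Example with Analytical Calculations

Here, we show that the exponent in Theorem 1 is optimal up to a constant. The example is a worst case, and we make no claim that natural languages resemble it.

### 2.1 Two Word Orders with the Same Local Statistics

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. Let $R\ge1$, $0<\varepsilon\le c_0/R$, $H\ge\varepsilon^{-2}$, and $T=\lfloor2^{c_0H/(R\varepsilon)}\rfloor$. There is a language $W$ of i.i.d. sentences over $\{0,1,\#\}$ such that exchanging the first and last phrase of each nonempty sentence gives a language $W'$ with these properties:*

1. *$W$ and $W'$ have the same $T$-gram distribution and the same entropy rate $S_\infty$.*
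2. *$S_W(H)=S_\infty$, and a deterministic listener attains this value.*
3. *$S_{W'}(RH)\ge S_\infty+\varepsilon$ and $S_W(RH,T)\ge S_\infty+\varepsilon$.*

**Consequences** With $R=1$, the theorem matches Theorem 1. On this alphabet, the worst-case horizon and the $n$-gram order needed to determine the curve are both $2^{\Theta(H/\varepsilon)}$.

The two orders have the same $I_t$ for $t<T$. By (4), their common tail $\sum_{t\ge T}I_t$ is at most $H/T$. Their Information Locality Bounds thus coincide down to an exponentially small excess surprisal, although their true curves are far apart.

With $R=c_0/\varepsilon$, the memory requirements differ by a factor of order $1/\varepsilon$, while the $n$-grams agree up to length $2^H$. So no method based on shorter $n$-grams can improve the factor left by (4) by more than a constant.

**Relation to Bounded-Storage Cryptography** Our basic component is a short key that derives a new key from a long public string. It comes from the bounded storage model (Maurer, 1992; Aumann et al., 2002; Lu, 2004).

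Raz (2016) showed that a hard cap on memory can make learning take exponential time. That result does not give Theorem 2, because under an entropy budget a listener can briefly use a large memory at almost no cost. We defeat this strategy by renewing keys at every time scale.

### 2.2 Proof of the Theorem

We use a large integer $n$, a multiple $D$ of 16 with $48n\le D\le n^3$, and a number $\varphi\in(0,1)$. They are chosen at the end. Asymptotic notation refers to $n\to\infty$ and is uniform in the other parameters. Distances between distributions are in total variation.

**Defining the Keys** Take an ordered tree of height $K=\lfloor n/\log n\rfloor$ in which each node of height $j\ge1$ has $j+1$ children. A node of height $j$ has $N_j=(j+1)!$ leaves below it. Number the leaves $1,\dots,N_K$, and put

$$b_j=\max\{\lceil n/2^j\rceil,\lceil16\log n\rceil\},\qquad D_j=(j+1)^3D.$$

Each node $v$ of height $j$ has a *key* $\kappa_v$ of $4b_j$ bits. The root key $\kappa$ is uniform. Every other node also has an independent uniform *table* $X_v$ of $D_j$ bits. Its key is computed from its table and its parent's key, as follows.

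Let $b=b_{j+1}$, and read the parent's key as a pair $(\alpha,\beta)$ in the field with $2^{2b}$ elements. Split the table into eight equal blocks. For a block $x$, let $x_0$ be its first $b$ bits, and read the remaining bits, padded with zeros, as the coefficients of a polynomial $p_x$. Define

$$f(x)=x_0\oplus\big(\text{first }b\text{ bits of }\beta\,p_x(\alpha)\big).$$

The key $\kappa_v$ consists of the first $4b_j$ bits of the eight hash values. There are enough bits because $b_j\le2b_{j+1}$.

For each fixed parent key, $\kappa_v$ is a linear function of $X_v$ over $\mathbb F_2$ and is exactly uniform. For a uniform parent key, two distinct blocks collide with probability at most $2^{-b}+D_j2^{-2b}$. Indeed, if their polynomials are equal, they cannot collide. Otherwise the polynomials agree at no more than $D_j$ values of $\alpha$, and at every other value the difference of the hashes is uniform.

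**Defining the Process** A *long sentence* of $W$ has the form

$$\kappa,\quad\text{slot}_{1-N_K},\ \dots,\ \text{slot}_{N_K},\quad\kappa',\quad\#,$$

where $\kappa'$ is an independent uniform string of the same length as $\kappa$. Slot $u$ contains, in this order:

1. for each $j<K$, the table of the node of height $j$ whose first leaf is $u+N_j-1$, if there is one;
2. a *pause* of $D$ zeros;
3. the key of leaf $u$, if $u\ge1$.

Thus $N_j$ pauses separate a table of height $j$ from the first leaf key that depends on it. At least the first $N_K/2$ slots contain only pauses; we call these the *opening*. Keys of intermediate nodes are never printed.

Since $\sum_{j\ge0}(j+1)^3/(j+1)!=5e<14$, a long sentence has length $\Xi\le17N_KD$. Each sentence is independently either long or the single symbol $\#$. The probabilities are chosen so that long sentences fill a fraction $\varphi$ of the text.

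In $W'$, the phrases $\kappa$ and $\kappa'$ change places.

**Local Statistics** The exchange is a length-preserving bijection on sentences, so the entropy rates agree. To compare $n$-grams, it suffices to consider a window of length at most $N_{K-1}$ within one long sentence.

If the window meets neither phrase, nothing changes. If it meets the first phrase, it contains only uniform bits followed by zeros.

If it meets the last phrase, it misses the tables of the root's children. The keys of these children are independent and uniform for every value of $\kappa$. The rest of the window is a function of these keys and of lower tables, so it is independent of both $\kappa$ and $\kappa'$.

In every case, the window has the same law under both orders. Property 1 therefore holds whenever $T\le N_{K-1}$. Note that $\log N_{K-1}\ge n/2$ for large $n$.

**A Listener for the First Order** The listener stores its position in the sentence and the root key. It computes every other key as a running linear sum while reading the corresponding table; the parent's key is complete by then. It discards each key after the node's last leaf.

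At most two nodes of each height are held at once. Since $\sum_jb_j=O(n)$ and $\log\Xi=O(n)$, the state fits in $C_0n$ bits for an absolute constant $C_0\ge1$. A single state suffices between sentences. This listener knows the exact conditional distribution of each symbol, so

$$S_M=S_\infty,\qquad H_M\le1+\varphi C_0n.\tag{15}$$

**Listeners without the Root Key** The next lemma is the leftover hash argument of Impagliazzo et al. (1989), applied to blocks as in Nisan and Zuckerman (1996).

**Lemma 3.** *Let $X$ be a uniform table of height $j$, let $Y$ be independent of $X$, and let $Z$ be a function of $(X,Y)$ with at most $2^{D_j/16+1}$ values. Let the parent key $\kappa^*$ be uniform and independent of $(X,Y)$, and let $\kappa_v$ be the derived key. Then $(Y,Z,\kappa^*,\kappa_v)$ is within distance $O(n^{-5})$ of $(Y,Z,\kappa^*,U)$, where $U$ is independent and uniform.*

*Proof.* Fix $Y$, and put $b=b_{j+1}$. Given $Z$ and the preceding blocks, a block has average collision probability at most $2^{D_j/16+1-D_j/8}\le2^{-2b}$. Given also $\kappa^*$, its hash has average collision probability at most $2^{-b}+(D_j+1)2^{-2b}$.

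By Cauchy–Schwarz, the hash is at average distance at most $\frac12\sqrt{(D_j+1)2^{-b}}$ from uniform. This is $O(n^{-5})$, since $D_j\le n^6$. Replace the eight hashes one at a time, starting from the last. □

Now consider either an arbitrary listener for $W'$, or a listener for $W$ with horizon $T\le N_{K-1}$. Suppose that $H_M\le RH$, and put $\bar H=RH/\varphi$.

Condition on a long sentence starting at time 0. Sentences are independent and there is no mindreading, so $m_0$ is independent of the content of this sentence. Each position $1\le i<\Xi$ has stationary probability $\varphi/\Xi$. Hence, under this conditioning,

$$\sum_{i=1}^{\Xi-1}\mathrm H[m_i]\le\Xi\bar H.$$

For a node $v$ of height $j<K$, consider the $N_j$ pauses between its table and its first leaf key. Its *checkpoint* is a position in these pauses where $\mathrm H[m_i]$ is smallest. Call this value $H_v$. Different nodes of the same height use disjoint pauses, so

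$$\sum_{v\text{ of height }j}H_v\le\frac{\Xi\bar H}{N_jD}\le\frac{17N_K\bar H}{N_j}.\tag{16}$$

Let $G_v$ be the set of states with probability at least $2^{-D_j/16}$ at the checkpoint. Then $|G_v|\le2^{D_j/16}$. By Markov's inequality, the state lies outside $G_v$ with probability at most $16H_v/D_j$.

Fix a leaf $u$, and let $m(u)$ be the state just before its key is read. Let $\mathcal N(u)$ consist of $u$, its ancestors other than the root, and the left siblings of all these nodes. It has at most $n^2$ elements. Define

$$p_u=\sum_{v\in\mathcal N(u)}\frac{16H_v}{D_{\mathrm{height}(v)}}.$$

**Lemma 4.** $\mathrm H[\kappa_u|m(u)]\ge(1-p_u-o(1))\,4n-1$.

*Proof.* We modify the run in two ways.

First, we let the sentence begin with $\kappa'$. For $W'$, it already does. For $W$, the listener is erased during the opening with probability $1-o(1)$, and then this change has no effect on its states after the opening.

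Second, at the checkpoint of each $v\in\mathcal N(u)$, we send the listener to an absorbing dead state if its state is outside $G_v$. Together, the two modifications change $m(u)$ with probability at most $p_u+o(1)$.

List $\mathcal N(u)$ by decreasing height, and from left to right within each height. Replace the keys of these nodes, one at a time, by fresh uniform keys. All keys not replaced are derived from their parents as usual.

Consider the replacement at $v$. Its parent's key $\kappa^*$ is either the root key or already fresh. Let $Y$ consist of the initial state, the noise, $\kappa'$, all tables except $X_v$, and the root and fresh keys other than $\kappa^*$.

Every leaf printed before the checkpoint of $v$ lies in the subtree of a left sibling of $v$, or of a left sibling of an ancestor of $v$. The key of that sibling is already fresh. So the state $Z$ at the checkpoint is a function of $(X_v,Y)$, and it takes at most $|G_v|+1$ values.

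The text after the checkpoint is a function of $(Y,\kappa^*,\kappa_v)$. Hence $(m(u),\kappa_u)$ is a function of $(Y,Z,\kappa^*,\kappa_v)$. By Lemma 3, the replacement changes its law by $O(n^{-5})$.

After all replacements, $\kappa_u$ is uniform on $4n$ bits and independent of $m(u)$. The original law is at distance $\tau\le p_u+o(1)$ from this one. Writing both laws as mixtures with a common component of weight $1-\tau$ shows that their conditional entropies differ by at most $4n\tau+1$. □

*Proof of Theorem 2.* A node of height $j$ belongs to $\mathcal N(u)$ for at most $N_{j+1}$ leaves $u$. By (16),

$$\frac1{N_K}\sum_up_u\le\frac{16\cdot17\,\bar H}{D}\sum_{j\ge0}\frac{j+2}{(j+1)^3}\le\frac{800\bar H}{D}.\tag{17}$$

This is at most $1/4$ if $D\ge3200\bar H$.

The number of symbols since the last $\#$ is a function of the past. Conditioning on it bounds $S_M-S_\infty$ from below by an average, over positions, of $\mathrm H[w_i|m_i]-\mathrm H[w_i|w_{<i}]$. Each term is nonnegative because there is no mindreading. We keep only the positions inside leaf keys.

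By data processing, the terms $\mathrm H[w_i|m_i]$ for leaf $u$ sum to at least $\mathrm H[\kappa_u|m(u)]$. The terms $\mathrm H[w_i|w_{<i}]$ for all leaves together sum to at most $4b_K$, because these symbols are determined by the past and the root key. If $D\ge3200\bar H$, then Lemma 4 and (17) give, for large $n$,

$$S_M-S_\infty\ge\frac\varphi\Xi\Big(\sum_u\mathrm H[\kappa_u|m(u)]-4b_K\Big)\ge\frac{2\varphi nN_K}{\Xi}\ge\frac{2\varphi n}{17D}.\tag{18}$$

Finally, choose

$$\varphi=120000\,C_0R\varepsilon,\qquad n=\Big\lfloor\frac{H}{2C_0\varphi}\Big\rfloor,\qquad D=16\lceil800\,C_0Rn\rceil.$$

If $c_0$ is small enough, then $\varphi\le1/2$, the integer $n$ is large, $R\le n$, $D\le n^3$, and $T\le2^{n/2}$. This gives Property 1, and (15) gives Property 2.

Moreover, $\bar H\le4C_0Rn$, so $3200\bar H\le D\le13000\,C_0Rn$. The right side of (18) is therefore at least $\varepsilon$, which is Property 3. □

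## 3 Estimation from a Corpus

Theorem 1 needs a budget large enough to absorb its control data. Here, we show that forgetting is possible at every budget if we accept a longer horizon and an arbitrarily small increase in memory. This makes the true curve estimable.

**Theorem 3.** *For every finite alphabet, the following hold.*

1. *From $H$ and $\varepsilon>0$, one can compute $N$ and $T$ with this property. On any stationary language, any listener with $H_M\le H$ can be replaced by one with at most $N$ states, horizon $T$, memory at most $H_M+\varepsilon$, and surprisal at most $S_M+\varepsilon$.*
2. *If all $n$-gram distributions of $W_k$ converge to those of $W$, then $S_{W_k}(H)\to S_W(H)$ at every $H>0$ where $S_W$ is continuous.*
3. *Let $W$ be ergodic, and let $W_k$ repeat the observed corpus $w_1\dots w_k$ cyclically from a uniform starting point. Then the convergence in Part 2 holds almost surely.*

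Since $S_W$ is monotone, at most countably many budgets are excluded. The proof selects a time scale by a pigeonhole argument, in the spirit of Drucker (2013).

*Proof.* Let $\delta>0$ be small. The quantity $G(k)=\mathrm I[m_0:w_0\dots w_{k-1}]$ is nondecreasing and at most $H$. Define $k_0=1$ and $k_{i+1}=k_i+\lceil k_i^2/\delta^3\rceil$. Some $i\le\lceil H/\delta^4\rceil$ has $G(k_{i+1})-G(k_i)\le\delta^4$.

Put $k=k_i$ and $n=k_{i+1}-k_i$. By data processing,

$$\mathrm I[m_k:w_k\dots w_{k+n-1}\mid w_0\dots w_{k-1}]\le\delta^4.\tag{19}$$

Let $\tilde m$ be drawn afresh from $P(m_k|w_0\dots w_{k-1})$. By (19) and Pinsker's inequality, replacing $m_k$ by $\tilde m$ changes its joint law with the first $k+n$ words by at most $\delta^2$.

Put $T=k^2/\delta$ and $\Lambda=(H+1)T/\delta$. Define $\ell$ and $q$ as in Section 1.3, with smoothing parameter $\delta$, and let $\ell=\infty$ on states of probability zero. The new listener has horizon $T$ and goes through the following cycle after each erasure.

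1. It records $k$ words, predicting uniformly.
2. It draws $\tilde m$, discards the record, and runs $M$ from $\tilde m$, predicting with $q$.
3. Before entering any state $m$ of $M$, it halts with probability $\min\{1,\ell(m)/\Lambda\}$. It then predicts uniformly until the next erasure.

It has at most $|A|^k+2^\Lambda+1$ states. Both this number and $T$ have computable bounds that do not depend on $W$ or $M$.

Couple a cycle with a stationary run of $M$. Except with probability $\delta^2$, they share the first $k+n$ words and the state at time $k$. They use the same update noise afterwards. The erasure and halting coins are independent of this coupling.

Say that the cycle *fails* if the coupling fails or if the cycle outlasts $k+n$ words. This has probability at most $2\delta^2$. Whatever the text, the halting rule bounds the expected sum of $\ell$ after a failure by $\Lambda$, as in (7). The stationary mean of $\ell$ is therefore at most

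$$H_M+2\delta^2\Lambda/T=H_M+2\delta(H+1).$$

The probability of halting before a failure is at most $TH_M/\Lambda\le\delta$. After a halt or a failure, the cycle lasts at most $T$ further steps on average. So the listener reproduces the run of $M$ except during a fraction $k/T+2\delta^2+\delta\le4\delta$ of the time.

The record contributes at most $ak^2/T=a\delta$ bits to the entropy. The entropy of the mode (recording, running, or halted) tends to zero with $\delta$. The surprisal is at most $S_M+2\delta+4\delta\log(|A|/\delta)$. Choosing $\delta$ small proves Part 1.

For Part 2, fix a listener with at most $N$ states and horizon $T$. For every $j$, its laws of $(m_t,w_t)$ under two languages differ by at most $(1-1/T)^j$ plus the distance between their $(j+1)$-gram distributions. Its memory and surprisal are thus continuous in the language, uniformly over all such listeners.

Applying Part 1 in both directions gives, for $2\varepsilon<H$ and all large $k$,

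$$S_W(H+2\varepsilon)-2\varepsilon\le S_{W_k}(H)\le S_W(H-2\varepsilon)+2\varepsilon.$$

Letting $\varepsilon\to0$ proves Part 2. Part 3 follows because, by the ergodic theorem, all cyclic $n$-gram frequencies of the corpus converge almost surely. □

**Computing the Curve** For a listener with horizon $T$, changing each transition distribution by at most $\zeta$ changes the law of $(m_t,w_t)$ by $O(T\zeta)$. By Part 1, a finite search over transition tables therefore recovers the curve from $n$-gram probabilities, to any prescribed accuracy in both coordinates. This search is far too large to run on a real corpus. Whether the curve can be estimated efficiently for natural languages remains open.
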